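# The Exact Worst-Case Rate of Quadratic Line-Search with Feedback for Zero-Loss SGD

Claude

*Autonomous unpublished manuscript*

**Abstract.** The CGQ optimizer of Hao, Jiang, Yu and Chiang chooses its learning rate by fitting a parabola to the mini-batch loss. It refits the parabola, for at most $K$ rounds, whenever a feedback test fails. Their convergence theorem, which concerns the method without momentum, caps the step below $2/L$. We determine how far this theorem can be improved. For $L$-smooth, strongly convex batch losses that all attain the minimum value zero at one point, we find the worst-case rate over losses, initial trial steps and batch orders exactly, for every $K$, cap and condition number. Two piecewise quadratics in one variable are extremal. The critical cap is about $2^{K-1}/(L\ln 2)$, and every larger cap admits almost sure divergence under uniform sampling. Without a cap, the critical condition number is $(1-2^{-1/(2^K-1)})^{-1}$ for the worst order, and at most $0.73$ larger for uniform sampling. More elaborate searches can be less stable. The uncapped least squares variant can diverge at condition number $2.62$ for every $K$. Exact line-search admits no dimension-free convergence bound at condition number $13$, where four rounds of the parabola always converge.

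## 1 Introduction

Training on $n$ mini-batches means minimizing a finite sum

$$\bar f(\theta)=\frac1n\sum_{i=1}^n f_i(\theta).$$

At each iteration, stochastic gradient descent (SGD) selects one loss $f=f_i$ and moves from $\theta$ to $\theta-\alpha g$, where $g=\nabla f(\theta)$. Hao et al. [1] choose $\alpha$ by Algorithm 1. We write $G=\|g\|^2$ and $\phi(\alpha)=f(\theta-\alpha g)$. If $g=0$, the iterate stays in place.

> **Algorithm 1** (two-point quadratic line-search [1, Algorithm 2])
>
> Input: a probe $\gamma_0>0$, a cap $\alpha_{\max}\in(0,\infty]$, and a number of rounds $K$.
>
> For $j=1,\dots,K$:
> 1. Fit $q_j(\alpha)=\phi(0)-G\alpha+A_j\alpha^2$ so that $q_j(\gamma_{j-1})=\phi(\gamma_{j-1})$. If $A_j\le0$, return $\gamma_{j-1}$.
> 2. Propose $\gamma_j=\min\{G/(2A_j),\alpha_{\max}\}$.
> 3. If $q_j(\gamma_j)>0$ and $\phi(\gamma_j)<\phi(0)$, return $\gamma_j$.
>
> If every proposal is rejected, return $\gamma_K$.

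Theorem 1 of [1] states linear convergence when the $f_i$ are $L_i$-smooth, are $\mu_i$-strongly convex and share a minimizer. It requires $\alpha_{\max}<\min_i(1/L_i+\mu_i/L_i^2)$. A constant step of that size already converges, and choosing it requires the constants that a line-search is meant to avoid. The analysis also makes no use of Step 3, although this feedback is what separates the search from the earlier parabolic search [2].

In this paper, we compute what each round of feedback is worth. The starting point is that the test $q_j(\gamma_j)>0$ forces

$$\gamma_j<P:=\frac{2f(\theta)}{\|g\|^2},$$

which is twice the Polyak step when the minimum loss is zero. Accepted steps are then safe. The rate depends on how far the last rejected proposal can exceed $P$, and this extremal problem has a closed-form solution.

Like Theorem 1 of [1], all our results concern SGD without momentum. For smooth, strongly convex losses with a common minimizer, the contributions are:

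- The worst-case rate of Algorithm 1 at zero minimum loss is found exactly, with a matching one-dimensional example (Theorems 1 and 2).
- At zero minimum loss, the critical cap and the critical condition number grow like $2^K$ (Corollaries 1 and 2). With a positive minimum loss, the critical cap is $2/L$ for every $K$ (Proposition 2).
- In the worst case, the least squares variant of [1] does no better than a single round (Theorem 3).
- SGD with exact line-search can diverge almost surely (Proposition 4). When the exact step is damped by a factor of at most $0.7$, its threshold for dimension-free convergence under uniform sampling is found exactly (Theorem 4).

## 2 Related Work

Backtracking by quadratic interpolation is classical [3, §3.5], and related rescalings of the trial step are studied in [4,5]. Those searches run until a sufficient decrease test holds. Algorithm 1 has no such test and stops after a fixed budget. The search of Mutschler and Zell [2] fits one parabola, and its analysis assumes quadratic models.

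Under interpolation, Vaswani et al. [6] prove linear convergence of SGD with Armijo backtracking, and Loizou et al. [7] do so for Polyak steps. Barré et al. [8] show that the step $P$ contracts the distance to the minimizer by $(L-\mu)/(L+\mu)$. This is the closest predecessor of our upper bound, but it does not cover the rejected proposals. We know of no earlier rate for Algorithm 1 that depends on $K$.

For exact line-search, de Klerk et al. [9, Theorem 5.1] bound the one-step distance ratio by $(\kappa-1)/(2\sqrt\kappa)$, where $\kappa=L/\mu$. This gives convergence of SGD for $\kappa<3+2\sqrt2$. Bolte and Pauwels [10] construct a convex, not strongly convex, function on which the iterates of exact line-search fail to converge. Other negative results concern line-search without interpolation [11] and Nesterov momentum with interpolation [12].

Our proofs use the inequality and change of variables behind smooth strongly convex interpolation [13]. Piecewise quadratics and squared distances to convex sets are standard sources of hard functions; see, for example, [13,14].

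## 3 The Limits of Quadratic Line-Search

### 3.1 Overview

Let $\mathcal F_{\mu,L}$ be the class of $L$-smooth, $\mu$-strongly convex functions, with $0<\mu<L$. We use three assumptions:

- (a) *Interpolation:* all $f_i$ have a common minimizer, which we place at $0$.
- (b) *Regularity:* $f_i\in\mathcal F_{\mu_i,L_i}$.
- (c) *Zero loss:* $f_i(0)=0$.

Assumptions (a) and (b) are those of [1]. Assumption (c) is additional, and Section 4 shows that it cannot be dropped. *Uniform sampling* means independent uniform indices. Proofs are in the appendix.

### 3.2 Two-point Quadratic Interpolation

**Convergence Analysis.** For $\alpha_{\max}\ge1/L$, put $a=\min\{L\alpha_{\max},\kappa\}$ and define

$$\delta_j=\Big(1-\frac1\kappa\Big)^{2^{j-1}-1}\Big(1-\frac1a\Big)^{2^{j-1}},\qquad d_j=\frac{\delta_j}{1-\delta_j},\qquad M=\max\Big\{1-\frac1\kappa,\ d_K\Big\}.$$

For $\alpha_{\max}<1/L$, put $M=1-\mu\alpha_{\max}$. The first lemma locates the returned step.

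**Lemma 1.** *Assume (1) $f\in\mathcal F_{\mu,L}$, (2) $\min f=f(0)=0$, and (3) $\alpha_{\max}\ge1/L$. For $\theta\ne0$, let*

$$b=\frac1G\Big(2\langle g,\theta\rangle-\mu\|\theta\|^2-\frac{\|g-\mu\theta\|^2}{L-\mu}\Big).$$

*Then $1/L\le P\le b\le1/\mu$. For every probe, Algorithm 1 returns a step with*

$$\frac1L\le\alpha\le b+\frac{1-\mu b}{L-\mu}\,d_K .$$

Let $M_i$ be the value of $M$ for the constants $(\mu_i,L_i)$.

**Theorem 1.** *Assume (a), (b) and (c). For arbitrary probes, a step on $f_i$ multiplies $\|\theta\|$ by at most $M_i$. Under uniform sampling,*

$$\mathbb E\|\theta_T\|^2\le\Big(\frac1n\sum_iM_i^2\Big)^T\|\theta_0\|^2 .$$

**A Matching Example.** Define

$$h(\theta)=\begin{cases}L\theta^2/2,&\theta\ge0,\\ \mu\theta^2/2,&\theta<0,\end{cases}\qquad f_1(\theta)=h(\theta),\quad f_2(\theta)=h(-\theta).\tag{1}$$

Call a step *stiff* if the sampled loss has curvature $L$ at the current point, and *soft* otherwise.

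**Theorem 2.** *Assume $\alpha_{\max}\ge1/L$, and run Algorithm 1 on (1) from $\theta_0\neq0$ with a constant probe $\gamma$. Stiff steps multiply $\theta$ by a constant $-r$, and soft steps by a constant $s$. As $L\gamma\to\infty$ with $\kappa$ and $a$ fixed,*

$$r\to d_K,\qquad s\to1-1/\kappa .$$

*Consequently:*

1. *For every $T$, the supremum of $\|\theta_T\|/\|\theta_0\|$ over losses in $\mathcal F_{\mu,L}$ satisfying (a) and (c), starting points, probes and batch orders equals $M^T$.*
2. *On (1) with uniform sampling, $|\theta_T|^{1/T}\to\sqrt{rs}$ almost surely.*

Part 1 also holds for $\alpha_{\max}<1/L$, since the step is then always $\alpha_{\max}$ and $h$ attains the bound at negative points. In that range the rate stated in [1] needs correction. At $\alpha_{\max}=1/(4L)$, for instance, it is smaller than the attained value $M^2$.

**Thresholds.** Let $F(x)=(1-2^{-1/x})^{-1}$, and set

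$$a_K=F(2^{K-1})\sim\frac{2^{K-1}}{\ln2},\qquad \kappa_K=F(2^K-1)\sim\frac{2^K}{\ln 2}.$$

| Rounds $K$ | 1 | 2 | 3 | 4 | 5 | 10 |
|---|---|---|---|---|---|---|
| Critical $L\alpha_{\max}$, all $\kappa$ ($a_K$) | 2 | 3.41 | 6.29 | 12.05 | 23.59 | 739.2 |
| Critical $\kappa$, no cap ($\kappa_K$) | 2 | 4.85 | 10.61 | 22.14 | 45.23 | 1476.4 |

**Corollary 1.** *Assume (a), (b) and (c). If $L_i\alpha_{\max}<a_K$ for all $i$, then SGD converges linearly for all probes and orders. If $a_K<L\alpha_{\max}<\infty$ and $\mu$ is small enough, then on (1) we have $|\theta_T|\to\infty$ almost surely under uniform sampling, for all probes of size at least $2\alpha_{\max}$.*

**Corollary 2.** *Assume (a), (b), (c) and $\alpha_{\max}=\infty$. If every $L_i/\mu_i<\kappa_K$, then SGD converges linearly for all probes and orders. Conversely, fix a constant probe and $\kappa$, and take $L$ large enough. Then SGD on (1) diverges in an alternating order if $\kappa>\kappa_K$. It diverges almost surely under uniform sampling if $\kappa\ge\kappa_K+0.73$.*

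Thus $\log_2\kappa+O(1)$ rounds are necessary and sufficient to remove the cap. This cost belongs to the procedure and can be avoided. Under (c), returning $\min\{\gamma_1,P\}$ with no cap gives the factor $1-1/\kappa$ in one round. This follows from the proof of Theorem 1, because that step lies in $[1/L,b]$.

### 3.3 Least Squares Estimation

Algorithm 3 of [1] is proposed as a more robust variant. Following its pseudocode, round $j$ chooses $q_j(\alpha)=A\alpha^2+B\alpha+C$ to minimize

$$(B+G)^2+(C-\phi(0))^2+\sum_{l<j}\big(q_j(\gamma_l)-\phi(\gamma_l)\big)^2 .$$

It then proposes $\min\{-B/(2A),\alpha_{\max}\}$ and applies the same tests. One distant probe can dominate all of these fits.

**Theorem 3.** *Fix $K$, a constant probe, $\kappa>1$ and $L\alpha_{\max}\in[1,\infty]$. On (1), the least squares search multiplies $\theta$ by a constant $-r$ in stiff steps and by a constant $s$ in soft steps. As $L\to\infty$, we have $r\to a-1$ and $s\to1-1/\kappa$.*

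These are the limits in Theorem 2 for $K=1$. Without a cap, the variant therefore diverges almost surely on (1) under uniform sampling whenever $\kappa>(3+\sqrt5)/2$ and $L$ is large. This holds for every $K$.

### 3.4 Exact Line-Search

The parabola approximates $\alpha_{\rm ex}=\arg\min\phi$, so one might hope to improve it by computing $\alpha_{\rm ex}$ itself. Consider the step $\eta\,\alpha_{\rm ex}$ with damping $0<\eta\le1$, and let

$$\omega=\frac{\kappa}{2\sqrt\kappa-1},\qquad \kappa^{\rm ex}(\eta)=\Big(\frac{2+\sqrt{4-2\eta}}{\eta}\Big)^2 .$$

For $\kappa>1$, the inequality $\eta\omega<2$ is equivalent to $\kappa<\kappa^{\rm ex}(\eta)$.

**Lemma 2.** *If $f\in\mathcal F_{\mu,L}$ has minimizer $0$ and $\theta\neq0$, then $\alpha_{\rm ex}\le\omega\langle g,\theta\rangle/G$.*

**Theorem 4.** *Consider SGD with step $\eta\,\alpha_{\rm ex}$ on losses in $\mathcal F_{\mu,L}$ satisfying (a).*

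1. *If $\kappa<\kappa^{\rm ex}(\eta)$, each step multiplies $\|\theta\|^2$ by at most $1-\eta(2-\eta\omega)/\kappa<1$.*
2. *Suppose that $\eta\le0.7$ and $\kappa>\kappa^{\rm ex}(\eta)$, or that $\eta=1$ and $\kappa\ge13$. Then there is $R>1$ such that, for every $n$, some $n$ losses on $\mathbb R^{2^n}$ satisfying (a) and (c), and some $\theta_0\ne0$, give under uniform sampling*

$$\Pr\big(\|\theta_T\|=R^T\|\theta_0\|\big)\ge1-\frac{T^2}{2n}\quad\text{for all }T.$$

Part 2 rules out every convergence bound that is independent of $n$ and the dimension. For $\eta\le0.7$, the threshold for such bounds is therefore exactly $\kappa^{\rm ex}(\eta)$. For $\eta=1$ it lies between $6+4\sqrt2\approx11.66$ and $13$. Since $\kappa_4>22$, at zero loss four rounds of Algorithm 1 tolerate a larger condition number than the exact search they approximate.

## 4 Ablations and Examples

### 4.1 Varying the Assumptions

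**Small Probes.** Theorem 2 uses a large probe, and [1] suggests shrinking the probe when it exceeds recent steps. For the worst order, small probes give the same thresholds.

**Proposition 1.** *Assume $d_K>1$. There are $\varepsilon>0$ and two losses in $\mathcal F_{\mu,L}$ on $\mathbb R$, satisfying (a) and (c), on which Algorithm 1 diverges geometrically from $\theta_0=1$ in alternating order. This holds for all probes of size at most $\varepsilon/L$.*

**Positive Minimum Loss.** Under (a) and (b) alone, any cap below $2/\max_iL_i$ gives linear convergence, by the usual contraction bound for gradient steps. Feedback cannot improve this.

**Proposition 2.** *Let $2<L\alpha_{\max}<\infty$, take $\mu$ small enough, and add a constant $c>0$ to both losses in (1). For every $K$, every $\theta_0\neq0$ and all probes of size at least $2\alpha_{\max}$, Algorithm 1 with uniform sampling almost surely fails to converge to $0$.*

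**Convex Batch Losses.** On the other hand, the cap $a_K/L$ does not need strong convexity of the batches.

**Proposition 3.** *Assume (a) and (c), with each $f_i$ convex and $L$-smooth. Let $1\le L\alpha_{\max}<a_K$, and let all probes be at least $1/L$. Let $d<1$ be the value of $d_K$ at $\kappa=\infty$. Under uniform sampling,*

$$\mathbb E\,\bar f\Big(\frac1T\sum_{t<T}\theta_t\Big)\le\frac{L\|\theta_0\|^2}{2(1-d)T}.$$

*If $\bar f$ is $\mu$-strongly convex, then also $\mathbb E\|\theta_T\|^2\le(1-(1-d)\mu/L)^T\|\theta_0\|^2$.*

### 4.2 Two Losses in the Plane

At a larger condition number, exact line-search diverges on one fixed planar problem.

**Proposition 4.** *Let*

$$f_1(y,z)=50y^2+\tfrac12z^2+50\max\{y-4z,0\}^2,\qquad f_2(y,z)=f_1(z,y).$$

*Both losses lie in $\mathcal F_{1,1800}$ and satisfy (a) and (c). Start in $\Sigma_1=\{z>0,\ 1/3\le100|y|/z\le3\}$. With exact line-search and uniform sampling, $\liminf_T\|\theta_T\|^{1/T}>1.12$ almost surely.*

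## 5 Conclusion

For smooth, strongly convex losses with a common zero minimum, we found the exact worst-case rate of the two-point search of [1] without momentum. Each round of feedback roughly doubles both the admissible cap and the condition number that needs no cap. The least squares variant loses this gain, and exact line-search has a bounded threshold.

Two gaps remain under uniform sampling. The uncapped threshold of Algorithm 1 is known only to within $0.73$, and that of undamped exact line-search only to lie in $[6+4\sqrt2,13]$. We have not analyzed momentum or probes tuned to $1/L$.

## References

1. Hao, Z., Jiang, Y., Yu, H., Chiang, H.-D.: Adaptive learning rate and momentum for training deep neural networks. arXiv:2106.11548 (2021)
2. Mutschler, M., Zell, A.: Parabolic approximation line search for DNNs. NeurIPS (2020)
3. Nocedal, J., Wright, S.J.: Numerical Optimization, 2nd edn. Springer (2006)
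4. Neumaier, A., Kimiaei, M.: An improvement of the Goldstein line search. Optim. Lett. (2024)
5. Cavalcanti, J.V., Lessard, L., Wilson, A.C.: Adaptive backtracking line search. arXiv:2408.13150 (2024)
6. Vaswani, S., Mishkin, A., Laradji, I., Schmidt, M., Gidel, G., Lacoste-Julien, S.: Painless stochastic gradient: interpolation, line-search, and convergence rates. NeurIPS (2019)
7. Loizou, N., Vaswani, S., Laradji, I., Lacoste-Julien, S.: Stochastic Polyak step-size for SGD: an adaptive learning rate for fast convergence. AISTATS (2021)
8. Barré, M., Taylor, A., d'Aspremont, A.: Complexity guarantees for Polyak steps with momentum. COLT (2020)
9. de Klerk, E., Glineur, F., Taylor, A.B.: Worst-case convergence analysis of gradient and Newton methods through semidefinite programming performance estimation. arXiv:1709.05191 (2017)
10. Bolte, J., Pauwels, E.: Curiosities and counterexamples in smooth convex optimization. arXiv:2001.07999 (2020)
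11. Vaswani, S., Dubois-Taine, B., Babanezhad, R.: Towards noise-adaptive, problem-adaptive (accelerated) stochastic gradient descent. arXiv:2110.11442 (2021)
12. Assran, M., Rabbat, M.: On the convergence of Nesterov's accelerated gradient method in stochastic settings. arXiv:2002.12414 (2020)
13. Taylor, A.B., Hendrickx, J.M., Glineur, F.: Smooth strongly convex interpolation and exact worst-case performance of first-order methods. Math. Program. 161 (2017)
14. Drori, Y., Taylor, A.: On the oracle complexity of smooth strongly convex minimization. J. Complexity 68 (2022)

## A Proof of Lemma 1

**Preliminaries.** Algorithm 1 has two invariances. Multiplying the loss by a positive constant, and dividing the probe and cap by it, leaves the iterates unchanged. Replacing $(f,\theta)$ by $(\lambda^2f(\cdot/\lambda),\lambda\theta)$, with $\lambda\ne0$, leaves the step size unchanged.

Put $D=L-\mu$. For a point $x$, define

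$$u_x=\frac{Lx-\nabla f(x)}D,\qquad v_x=\frac{\nabla f(x)-\mu x}D,\qquad c_x=\frac{f(x)-\frac\mu2\|x\|^2}D-\frac{\|v_x\|^2}2 .$$

Then $x=u_x+v_x$ and $\nabla f(x)=\mu u_x+Lv_x$. The function $\psi=f-\frac\mu2\|\cdot\|^2$ is convex and $D$-smooth, so it satisfies the standard inequality

$$\psi(x)\ge\psi(y)+\langle\nabla\psi(y),x-y\rangle+\frac{\|\nabla\psi(x)-\nabla\psi(y)\|^2}{2D}.$$

In the new variables this reads

$$c_x\ge c_y+\langle v_y,u_x-u_y\rangle .\tag{2}$$

Taking $y=0$ and then $x=0$ gives

$$0\le c_x\le\langle u_x,v_x\rangle .\tag{3}$$

**The bounds on $P$ and $b$.** Normalize $L=1$, so $D=1-\mu$. Write $u=u_\theta$, $v=v_\theta$, and set $U=\|u\|^2$, $V=\|v\|^2$, $W=\langle u,v\rangle\ge0$. Expansion gives

$$\begin{aligned}
G&=\mu^2U+V+2\mu W,& bG&=\mu U+V+2W,\\
PG&=\mu U+V+2\mu W+2Dc_\theta,& \langle g,\theta\rangle&=\mu U+V+(1+\mu)W.
\end{aligned}\tag{4}$$

With (3), these show that $1\le P\le b\le1/\mu$ and $\langle g,\theta\rangle\le bG$. Also $\mu G\le2A_j\le G$, so every proposal lies in $[1,a]$.

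**Accepted proposals.** Since $\gamma_j\le G/(2A_j)$, we have $q_j(\gamma_j)\le\phi(0)-G\gamma_j/2$, with equality when the cap is inactive. An accepted proposal therefore satisfies $\gamma_j<P\le b$.

**A rejection never increases the proposal.** This is clear if $\gamma_j=\alpha_{\max}$. Otherwise, rejection means that $\phi(0)\le G\gamma_j/2$ or $\phi(\gamma_j)\ge\phi(0)$. Because $\phi\ge0$, both cases give $\phi(\gamma_j)-\phi(0)\ge-G\gamma_j/2$. Hence $A_{j+1}\ge G/(2\gamma_j)$ and $\gamma_{j+1}\le\gamma_j$.

**The overshoot.** We have $\delta_{j+1}=D\delta_j^2$. Equivalently, $d_1=a-1$ and $d_{j+1}=\Psi(d_j)$, where

$$\Psi(e)=\frac{De^2}{1+2e+\mu e^2}$$

is increasing on $[0,\infty)$. Put $t=(1-\mu b)/D\in[0,1]$. We show by induction that every computed proposal satisfies $\gamma_j\le b+td_j$.

For $j=1$, note that $b+t(a-1)$ is an affine function of $t$. It equals $1/\mu\ge a$ at $t=0$ and equals $a$ at $t=1$. So it is at least $a\ge\gamma_1$.

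Now suppose that $\gamma_j$ is rejected. If $\gamma_j\le b$, then $\gamma_{j+1}\le b$. Otherwise write $\gamma_j=b+e$, where $0<e\le d_j$. Projecting on $g$ and using $\langle g,\theta\rangle\le bG$ gives $\|\theta-\gamma_jg\|\ge e\sqrt G$. Strong convexity then gives $2\phi(\gamma_j)\ge\mu e^2G$. Therefore

$$\frac{2A_{j+1}\gamma_j^2}{G}=\frac{2\phi(\gamma_j)}G-P+2\gamma_j\ge b+2e+\mu e^2 .$$

Since $b\ge1$,

$$\gamma_{j+1}-b\le\frac{(b+e)^2}{b+2e+\mu e^2}-b=\frac{(1-\mu b)e^2}{b+2e+\mu e^2}\le t\Psi(e)\le td_{j+1}.$$

The returned step is either an accepted proposal or $\gamma_K$. In both cases it is at most $b+td_K$. ∎

## B Proof of Theorem 1

Keep the notation of Appendix A. If $\alpha_{\max}<1$, the step is $\alpha_{\max}$. In that case

$$\|\theta-\alpha_{\max}g\|\le(1-\alpha_{\max})\|\theta\|+\alpha_{\max}\|Du\|\le(1-\mu\alpha_{\max})\|\theta\|,$$

because $U\le\|\theta\|^2$.

Otherwise $\alpha\in[1,b+tM]$ by Lemma 1. The function $\alpha\mapsto\|\theta-\alpha g\|$ is convex, so it suffices to check the endpoints. At the left endpoint, $\|\theta-g\|=D\sqrt U\le M\|\theta\|$.

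For the right endpoint, we first show that $\|u-bg\|\le\|\theta\|$. By (4),

$$\|u-bg\|^2=U+b(V-\mu U),$$

and

$$bG(V-\mu U)=V^2+2VW-\mu^2U^2-2\mu UW\le V(V+2W)\le G(V+2W).$$

Hence $\|u-bg\|^2\le U+V+2W=\|\theta\|^2$.

Next, $b+tD=1+Db$, which gives

$$\theta-(b+tM)g=D(u-bg)-t(M-D)g .$$

Since $M\ge D$, $t\le1$ and $\|g\|\le\|\theta\|$, this vector has norm at most $M\|\theta\|$. Squaring and taking conditional expectations proves the bound for uniform sampling. ∎

## C Proof of Theorem 2 and Corollaries 1 and 2

Normalize $L=1$. By invariance, it suffices to study $h$ at $\theta=\pm1$.

**Stiff steps.** At $\theta=1$ we have $G=P=1$. Every proposal is at least $1$, so every proposal is rejected. For $\gamma\ge1$ we have $\phi(\gamma)=\mu(\gamma-1)^2/2$, and the parabola fitted at $\gamma$ has $2A=1-D(1-1/\gamma)^2$. Consequently, for a probe $\gamma_0\ge1$,

$$1-\frac1{\gamma_1}=\min\Big\{D\Big(1-\frac1{\gamma_0}\Big)^2,\ 1-\frac1{\alpha_{\max}}\Big\},\qquad 1-\frac1{\gamma_{j+1}}=D\Big(1-\frac1{\gamma_j}\Big)^2 .\tag{5}$$

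As $\gamma_0\to\infty$, we get $1-1/\gamma_j\to\delta_j$. Thus $r=\gamma_K-1\to d_K$.

**Soft steps.** At $\theta=-1$ we have $G=\mu^2$ and $\phi(0)=\mu/2$. For $\gamma\ge1/\mu$ we have $\phi(\gamma)=(\mu\gamma-1)^2/2$. As $\gamma_0\to\infty$, it follows that $2A_1/G\to1$ and $\gamma_1\to1$. Moreover,

$$q_1(\gamma_1)\to\mu D/2>0,\qquad \phi(\gamma_1)\to\mu D^2/2<\phi(0).$$

So $\gamma_1$ is accepted for large probes, and $s=1-\mu\gamma_1\to D$.

**Parts 1 and 2.** Alternating $f_1,f_2$ from a positive point makes every step stiff. Repeating $f_1$ from a negative point makes every step soft. With Theorem 1, this proves part 1.

At a nonzero point, exactly one of the two losses is stiff. Under uniform sampling, the step types are therefore independent fair coin flips. The strong law of large numbers gives part 2. ∎

**Corollary 1.** We have $d_K<1$ exactly when $\delta_K<1/2$. When $1\le L\alpha_{\max}<a_K$,

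$$\delta_K\le(1-1/a)^{2^{K-1}}<1/2,$$

and smaller caps give $M<1$ directly. This proves the first claim.

For the second claim, take $\mu$ so small that $a=\alpha_{\max}$ and $D(1-1/(2a))^2\ge1-1/a$. By (5), every probe of size at least $2a$ gives $\gamma_1=a$ in stiff steps, so $r=d_K$. Soft steps multiply $\theta$ by at least $1-\mu a$. Since $a>a_K$, the product $d_K(1-\mu a)$ exceeds $1$ for small $\mu$. The strong law gives divergence. ∎

**Corollary 2.** Here $\delta_K=D^{2^K-1}$. Thus $d_K<1$ for $\kappa<\kappa_K$, and $d_K>1$ for $\kappa>\kappa_K$. This gives the claims on convergence and on the alternating order.

For uniform sampling we need $Dd_K>1$, which means $\delta_K(1+D)>1$. Because $1+D\ge2\sqrt D$, it suffices that $\kappa>F(2^K-\frac12)$. Finally,

$$F'(x)=\frac{\ln2}{4x^2\sinh^2(\ln2/(2x))}\le\frac1{\ln2},$$

so $F(2^K-\frac12)\le\kappa_K+1/(2\ln2)<\kappa_K+0.73$. ∎

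## D Proof of Theorem 3

Multiplying $\phi$ by a positive constant changes neither the proposals nor the tests. Hence $r$ and $s$ do not depend on $\theta$, and we may divide $\phi$ by $G$.

The line function then becomes $L^{-1}\chi(L\alpha)$, where $\chi$ does not depend on $L$ and $\chi'(0)=-1$. As $x\to\infty$, the ratio $\chi(x)/x^2$ tends to $\bar A=1/(2\kappa)$ in stiff steps and to $\bar A=1/2$ in soft steps. The first fit interpolates its three data, so

$$A_1=L(\bar A+o(1)),\qquad B_1=-1,\qquad C_1=\chi(0)/L .$$

Suppose that $\gamma_1,\dots,\gamma_{j-1}$ are $O(1/L)$. The residuals of $q_1$ at these points are $O(1/L)$, and its other three residuals vanish. By optimality, all residuals of $q_j$ are $O(1/L)$.

The first three rows of the regression are $(0,1,0)$, $(0,0,1)$ and $(\gamma_0^2,\gamma_0,1)$. They form a fixed invertible matrix. The coefficients of $q_j$ therefore differ from those of $q_1$ by $O(1/L)$. In particular, its leading coefficient is positive, and

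$$L\gamma_j\to\min\{1/(2\bar A),\ L\alpha_{\max}\}.$$

By induction, this holds for every proposal computed in the $K$ rounds. Whichever one is returned, $L\alpha\to a$ in stiff steps and $L\alpha\to1$ in soft steps. ∎

## E Proof of Lemma 2 and Theorem 4

Normalize $\mu=1$, $L=k^2$ and $f(0)=0$.

**Lemma 2.** Let $e=g/\|g\|$ and $\sigma=\|g\|$. Write

$$\theta=y+pe,\qquad \theta'=\theta-\alpha_{\rm ex}g=y-p'e,\qquad y\perp e .$$

Here $p>0$, and $g'=\nabla f(\theta')$ is orthogonal to $e$. We must show that $p+p'\le\omega p$. As $\omega\ge1$, we may assume $p'>0$.

Put $B=\langle g',y\rangle$ and $Q=\|g'\|^2+L\|y\|^2$, so that $Q\ge2kB$. By (3),

$$0\le D^2\langle u_{\theta'},v_{\theta'}\rangle=(L+1)B-Q-Lp'^2 .$$

Hence $B\ge Lp'^2/(k-1)^2$.

By (2) and (3), $\langle u_\theta,v_\theta\rangle\ge\langle v_{\theta'},u_\theta-u_{\theta'}\rangle$. After multiplication by $D^2$, this expands to

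$$((L+1)p+p')\sigma-\sigma^2-L(p^2+pp')\ge Lp'^2+Q-B .$$

Maximizing over $\sigma$ bounds the left side by $(Dp-p')^2/4$. The right side is at least

$$Lp'^2+(2k-1)B\ge k^4p'^2/(k-1)^2 .$$

Thus $|Dp-p'|\ge2k^2p'/(k-1)$. Since $p>0$ and $2k^2>k-1$, the quantity $Dp-p'$ must be positive. Rearranging gives $p'\le p(k-1)^2/(2k-1)$, which is the claim. ∎

**Theorem 4, part 1.** With $\alpha=\eta\alpha_{\rm ex}$, Lemma 2 gives

$$\|\theta-\alpha g\|^2\le\|\theta\|^2-(2-\eta\omega)\,\alpha\langle g,\theta\rangle .$$

Now use $\alpha\ge\eta/L$ and $\langle g,\theta\rangle\ge\mu\|\theta\|^2$.

**Theorem 4, part 2.** We describe one expanding step in the plane. A tensor product then makes every unused batch repeat it.

*Configurations.* A configuration consists of $x_0,x_1,g_0,g_1\in\mathbb R^2$. Put

$$u_l=(Lx_l-g_l)/D,\qquad v_l=(g_l-x_l)/D,\qquad x'=x_0-\eta(x_0-x_1).$$

We require:

- (i) $x_0-x_1$ is a positive multiple of $g_0$, and $g_1\perp g_0$.
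- (ii) $\langle u_l,v_l\rangle\ge\max\{0,\langle u_l,v_j\rangle\}$ for $l,j\in\{0,1\}$.
- (iii) $R:=\|x'\|/\|x_0\|>1$ and $0\le\langle x_0,x'\rangle\le\|x_0\|^2$.

*From a configuration to a finite sum.* Rescale so that $\|x_0\|=1$, and work in $(\mathbb R^2)^{\otimes n}$. For $S\subseteq\{1,\dots,n\}$, let $\xi_S$ be the tensor with $x'$ in the slots of $S$ and $x_0$ in the other slots. Then $\|\xi_S\|=R^{|S|}$.

For $i\notin S$, let $J_{i,S}\,y$ be the tensor obtained by putting $y$ in slot $i$ of $\xi_S$. For $i\notin S\cup S'$,

$$\langle J_{i,S}y,J_{i,S'}y'\rangle=R^{2|S\cap S'|}\langle x_0,x'\rangle^{|S\triangle S'|}\langle y,y'\rangle .$$

By (iii), the coefficient lies in $[0,R^{2|S|}]$. It equals $R^{2|S|}$ when $S'=S$.

Let $C_i$ be the convex hull of $0$ and all the points $J_{i,S}v_j$. Define

$$f_i(x)=\frac L2\|x\|^2-\frac D2\operatorname{dist}(x,C_i)^2 .$$

Its gradient is $x+D\,\Pi_{C_i}(x)$, where the projection $\Pi_{C_i}$ is monotone and nonexpansive. Hence $f_i\in\mathcal F_{1,L}$, and $\min f_i=f_i(0)=0$.

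By (ii) and the bound on the coefficient, $J_{i,S}v_l$ maximizes $\langle J_{i,S}u_l,\cdot\rangle$ over $C_i$. It is therefore the projection of $J_{i,S}x_l=J_{i,S}u_l+J_{i,S}v_l$. It follows that

$$\nabla f_i(J_{i,S}x_l)=J_{i,S}g_l .$$

By (i), exact line-search on $f_i$ from $\xi_S=J_{i,S}x_0$ finds $J_{i,S}x_1$. The damped step therefore lands at $J_{i,S}x'=\xi_{S\cup\{i\}}$.

Start at $\xi_\emptyset$. Then $\|\theta_T\|=R^T$ unless an index repeats, and a repeat has probability at most $T^2/(2n)$. It remains to give the configurations. Since the classes grow with $L$, we may use any $k^2\le\kappa$.

*The case $\eta\le0.7$.* Put $w=\sqrt k\,(k-1)$, and take

$$x_0=(w,\,2k-1),\quad x_1=(w,\,-(k-1)^2),\quad g_0=(0,k^3),\quad g_1=(kw,0).$$

Condition (i) is clear. Direct computation gives

$$\begin{aligned}
Du_0&=k^2(k-1)(\sqrt k,\,1),& Dv_0&=(k-1)(-\sqrt k,\ k^2+k-1),\\
Du_1&=k(k-1)^2(\sqrt k,\,-k),& Dv_1&=(k-1)^2(\sqrt k,\,1).
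\end{aligned}$$

Thus $\langle u_0,v_0\rangle=\langle u_0,v_1\rangle>0$ and $\langle u_1,v_1\rangle=0>\langle u_1,v_0\rangle$, which is (ii).

Also $x'=(w,(2k-1)(1-\eta\omega))$, where $\omega=k^2/(2k-1)$. At $k=\sqrt{\kappa^{\rm ex}(\eta)}$ we have $\eta\omega=2$ and $k>5.1$. At this value,

$$\langle x_0,x'\rangle=w^2-(2k-1)^2=k(k-1)(k-5)-1\in(0,\|x_0\|^2).$$

Increasing $k$ slightly makes $\eta\omega>2$, so that $R>1$, and preserves these strict inequalities. This gives (iii).

*The case $\eta=1$.* Take $L=13$ and

$$x_0=(1,1/R),\quad x_1=(1,-R),\quad g_0=(0,15/2),\quad g_1=(9/4,0).$$

For $R>1$, conditions (i) and (iii) hold, with $\langle x_0,x_1\rangle=0$. At $R=1$,

$$144\big(\langle u_0,v_0\rangle,\langle u_0,v_1\rangle,\langle u_1,v_1\rangle,\langle u_1,v_0\rangle\big)=\big(\tfrac{91}4,\ \tfrac{87}4,\ \tfrac7{16},\ -\tfrac{381}4\big).$$

The nontrivial inequalities in (ii) are strict, so they persist for some $R>1$. ∎

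## F Proof of Propositions 1–4

In the first three proofs, $L=1$.

**Proposition 1.** Fix $1<\Lambda_1<d_K^2<\Lambda_2$. For $\Lambda\in[\Lambda_1,\Lambda_2]$ and small $\varepsilon$, define $\tilde h$ by $\tilde h(0)=\tilde h'(0)=0$ and the following curvature. It is $\mu$ on the negative axis and on each interval $[(1-\varepsilon)\Lambda^m,\Lambda^m]$, $m\in\mathbb Z$. It is $1$ elsewhere.

Then $\tilde h(\Lambda\theta)=\Lambda^2\tilde h(\theta)$. The pair $(\tilde h(1),\tilde h'(1))$ is continuous in $\Lambda$ and tends uniformly to $(1/2,1)$ as $\varepsilon\to0$.

At $\theta=1$, a probe of size at most $\varepsilon$ sees only curvature $\mu$, so $\gamma_1=a$. For small $\varepsilon$, all later trial points are negative, where $\tilde h=h$. The proposals are therefore continuous functions of $(\tilde h(1),\tilde h'(1))$. They are close to $1+d_j>1$, while $P$ is close to $1$, so all are rejected.

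The next iterate is thus $-r(\Lambda)$, where $r$ is continuous and uniformly close to $d_K$. The intermediate value theorem gives a $\Lambda$ with $r(\Lambda)^2=\Lambda$. Take $f_1=\tilde h$ and $f_2(\theta)=r^2\tilde h(-\theta/r)$. By invariance, the alternating order gives $\theta_T=(-r)^T$ with $r>1$. ∎

**Proposition 2.** Choose $\mu$ so small that $a=\alpha_{\max}$ and

$$D\big(1-\tfrac1{2a}\big)^2\ge1-\tfrac1a,\qquad \mu(a-1)^2<1,\qquad (a-1)(1-\mu a)>1 .$$

Adding $c$ does not affect the proposals, so (5) gives $\gamma_1=a$ in stiff steps. This proposal decreases the loss, and $q_1(a)\ge c-a\theta^2$. It is therefore accepted when $\theta^2<c/a$, and then it multiplies $|\theta|$ by $a-1$. Soft steps multiply $|\theta|$ by at least $1-\mu a$.

By (5), all stiff proposals exceed $1$, so no step lands at $0$. If $\theta_T\to0$, the two estimates above apply from some time on. The strong law then gives $|\theta_T|\to\infty$ almost surely on that event, so the event has probability zero. ∎

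**Proposition 3.** Convexity and smoothness give $P\ge1$ and $\langle g,\theta\rangle\ge(P+1)G/2$. Every returned step is at least $1$. If some $A_j=0$, then $\phi(\gamma_{j-1})\ge0$ shows that the returned step is at most $P/2$.

Otherwise, as in Appendix A, accepted proposals are below $P$ and rejections never increase the proposal. If $\gamma_j=P+e$ with $e>0$, then $\phi\ge0$ gives

$$\gamma_{j+1}-P\le\frac{e^2}{P+2e}\le\frac{e^2}{1+2e}.$$

Since $\gamma_1-P\le a-1$, we obtain $1\le\alpha\le P+d$ in all cases.

On this interval, the concave function $\alpha(P+1-\alpha)$ is at least $(1-d)P$, as its values at the endpoints show. Therefore

$$\|\theta-\alpha g\|^2\le\|\theta\|^2-G\alpha(P+1-\alpha)\le\|\theta\|^2-2(1-d)f(\theta).$$

Take expectations. Summation and Jensen's inequality give the first bound. The inequality $\bar f(\theta)\ge\mu\|\theta\|^2/2$ gives the second. ∎

**Proposition 4.** Wherever it exists, the Hessian of $f_1$ lies between $I$ and $(100+100\cdot17)I$. This gives the class membership, and (a) and (c) are immediate.

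Let $\Sigma_2$ be the image of $\Sigma_1$ under the exchange of coordinates. At a point of either sector, $\nabla f_1$ is parallel to $(1,-t)$ with $1/3\le|t|\le3$:

- On $\Sigma_1$, the hinge is inactive and $t=-z/(100y)$.
- On $\Sigma_2$, we have $|z|\le0.03y$ and $\ell=y-4z\in[0.88y,1.12y]$. Hence $t=(4\ell-z/100)/(y+\ell)\in[1.65,2.39]$.

The quantity $ty+z$ is constant on the search line. The minimizer of $50y^2+z^2/2$ on that line is

$$z_+=\frac{ty+z}{1+t^2/100},\qquad y_+=\frac{tz_+}{100}.$$

From $\Sigma_1$ we get $z_+\ge0.99z/1.09>0.9z$. From $\Sigma_2$ we get $z_+\ge1.62y/1.09>1.4y$. In both cases $(y_+,z_+)\in\Sigma_1$, where the hinge vanishes. As the hinge is nonnegative, this point also minimizes $f_1$ on the line.

By symmetry, a step on $f_i$ maps both sectors into $\Sigma_i$. It multiplies $\|\theta\|_\infty$ by at least $0.9$ if it starts in $\Sigma_i$, and by at least $1.4$ otherwise. These two cases occur independently with probability $1/2$ each. The strong law gives a growth rate of at least $\sqrt{0.9\cdot1.4}>1.12$. ∎
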